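# Multi-Affine Policy Evaluation Needs $C^{\Theta(\sqrt H)}$ Trajectories in Offline RL with Linear $q^\pi$-Realizability and Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy evaluation from offline trajectories of length $H$, when the action values of all policies are linear in $d$ known features ($q^\pi$-realizability) and the concentrability coefficient is $C$. Such an MDP becomes a linear MDP once certain states are skipped, and Tkachuk et al. [2026] used this to evaluate any policy from polynomially many trajectories. Their learner decides what to skip after seeing the policy. We ask whether this is necessary.

We study estimators that, like the true value, are affine in the action probabilities of each stage. They include importance sampling, doubly robust estimation, and least-squares fitted Q-evaluation with any policy-independent skipping. In linear MDPs such estimators achieve polynomial sample complexity. Under $q^\pi$-realizability we show that they need $C^{\Omega(\sqrt H)}$ trajectories for high confidence or small mean squared error, with $d\le C^{\log_2H}$. The exponent $\sqrt H$ is tight, and the lower bound extends to estimators of low polynomial degree.

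## 1 Introduction and Overview of Results

In offline policy evaluation, logged data are used to estimate the value of a policy that did not collect them. In a large Markov decision process (MDP) this calls for two kinds of assumptions. For coverage we assume *concentrability*: no policy visits a state-action pair more than $C$ times as often as the data do. For function approximation we assume *$q^\pi$-realizability*: the $q$-function of **every** memoryless policy is linear in $d$ known features.

These assumptions are insufficient for general transition data [Foster et al., 2022]. Trajectory data are also insufficient if **only** the evaluation policy is realizable [Jia et al., 2024]. With both trajectories and $q^\pi$-realizability, Tkachuk et al. [2024] obtained a polynomial bound for policy optimization, and Tkachuk et al. [2026] showed that $\tilde O(C^5H^7d^3/\epsilon^2)$ trajectories suffice for evaluation. Zhao and Qin [2026] improved this to $\tilde O(CH^6d/\epsilon^2)$ under weaker assumptions, and Zheng [2026] made optimization computationally efficient.

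This line of work starts from an observation of Weisz et al. [2023]: skipping the states at which actions hardly matter turns a $q^\pi$-realizable MDP into a linear MDP. Tkachuk et al. [2026] note that one could run fitted Q-evaluation (FQE) if this modification were known, and that they know no efficient way to learn it. They select a modification tailored to the evaluation policy instead. Zhao and Qin [2026] likewise threshold estimated advantages of the evaluation policy. Yet the correct modification does not depend on any policy. This raises our question:

> *Can the data be used to repair the MDP once, before the evaluation policy is known?*

The correct modification is easily seen to be unlearnable (Proposition 5). That leaves open whether some other modification, reweighting or learned model would do. All such approaches share a property of the true value: the estimate is affine in the action probabilities of each stage. We call these estimators *multi-affine*. Their coefficients may depend on the data in any way, and may be negative or unbounded.

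We show that multi-affine estimators need $C^{\Omega(\sqrt H)}$ trajectories on instances where $C^{O(\log H)}$ suffice for the learners above. We also give a multi-affine estimator that matches this exponent, and one with polynomial sample complexity in every linear MDP. Thus, for these estimators, $q^\pi$-realizable MDPs are superpolynomially harder than linear MDPs (Table 1). We know of no earlier separation of the two models under trajectory data and concentrability.

| Estimator | Linear MDP | $q^\pi$-realizable MDP |
|---|---|---|
| Unrestricted | ✓ | ✓ [Tkachuk et al., 2026; Zhao and Qin, 2026] |
| Multi-affine | ✓ [Duan et al., 2020], Theorem 4 | ✗ $C^{\Theta(\sqrt H)}$ **[This Work]** |

*Table 1: All entries assume trajectory data and concentrability. A ✓ denotes sample complexity polynomial in $d,H,C,1/\epsilon$ and $\log(1/\delta)$.*

Two earlier lower bounds also concern restricted estimators. Perdomo et al. [2023] characterize when estimators built from feature moments can identify the value, assuming realizability of the evaluation policy. Zhang and Jiang [2025] restrict where a history-dependent policy may be queried in a partially observed problem. We restrict neither the use of the data nor the states at which the policy is read. Models with signed transition weights, whose values are multi-affine, are known as pseudo-MDPs [Yao et al., 2014; Cui and Yang, 2020].

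Section 2 gives the setting and Section 3 the results. Section 4 describes the hard instances and the learners. The proofs are in the appendices.

## 2 Problem Setting

**Notation:** We write $[i]=\{1,\dots,i\}$ and $[i:j]=\{i,\dots,j\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_X^2=x^\top Xx$.

The MDP has finite disjoint state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and a finite action set $\mathcal A$. Rewards lie in $[0,1]$, and transitions lead from $\mathcal S_h$ to $\mathcal S_{h+1}$. The set of memoryless, possibly random, policies is $\Pi$. For $\pi\in\Pi$, the value functions are $v^\pi$ and $q^\pi$, and the law of $(S_h,A_h)$ is $\nu_h^\pi$. For a function $f$ of state-action pairs, let $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

### 2.1 Assumptions and Objective

The assumptions are those of Tkachuk et al. [2026]. A known feature map $\phi$ takes values in the unit ball of $\mathbb R^d$, and $L\ge1$.

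**Assumption 1 ($q^\pi$-Realizability).** For each $\pi\in\Pi$ and $h\in[H]$ there is a $\theta_h(\pi)$ of norm at most $L$ with $q^\pi=\langle\phi,\theta_h(\pi)\rangle$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Trajectory Data).** The data are $n$ independent trajectories $(S_h^j,A_h^j,R_h^j)_{h\in[H]}$, $j\in[n]$, of a known behavior policy $\pi^b\in\Pi$.

**Assumption 3 (Concentrability).** $\nu^\pi_h\le C\nu_h^{\pi^b}$ for all $\pi\in\Pi$ and $h\in[H]$.

We call the MDP *linear* [Jin et al., 2020] if, at each stage, the mean reward and every function $\mathbb E[f(S_{h+1})\mid S_h=\cdot,A_h=\cdot]$ with $|f|\le1$ have the form $\langle\phi,\theta\rangle$ with $\|\theta\|\le L$.

An *estimator* knows the states, the actions, $\phi$, $\pi^b$, $C$ and $L$. From the trajectories and a random seed it produces a function $\hat v:\Pi\to\mathbb R$. Every evaluation algorithm defines an estimator, by running it on each policy.

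The estimator is *$(\epsilon,\delta)$-accurate* on a family of MDPs if
$$\mathbb P\big(|\hat v(\pi)-v^\pi(s_1)|>\epsilon\big)\le\delta$$
for every MDP in the family and every $\pi\in\Pi$. This is the guarantee proved by Tkachuk et al. [2026]. The policy may depend on the MDP but not on the data, and no uniformity over policies is required. The *mean squared error* on the family is the supremum of $\mathbb E(\hat v(\pi)-v^\pi(s_1))^2$ over the same MDPs and policies.

**Definition (Degree).** An estimator has *degree $k$* if, for all data and seeds, $\hat v$ is a polynomial in the numbers $\pi(a|s)$ whose degree in the variables of any one stage is at most $k$. An estimator of degree $1$ is *multi-affine*.

## 3 Results

Our main result is the following lower bound (proof: Appendix A).

**Theorem 1 (Lower Bound).** Let $H\ge64$ and $C\ge H^{17}$. There is a family of MDPs that satisfy Assumptions 1–3 with $d,L\le C^{\log_2H}$, and that share their states, actions, features, rewards and behavior policy, for which the following holds. If a multi-affine estimator is $(1/4,\,C^{-H^2})$-accurate on the family, or has mean squared error at most $1/32$ on it, then
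$$n\ge C^{\sqrt H/10}.$$

Here $\log(1/\delta)=H^2\log C$, so any polynomial in $d,L,H,C,1/\epsilon$ and $\log(1/\delta)$ is $C^{O(\log H)}$. No multi-affine estimator therefore has a guarantee of the form in Table 1. The bound extends to higher degrees (proof: Appendix A).

**Corollary 2 (Low Degree).** On the same family, a degree-$k$ estimator that is $(\epsilon,\delta)$-accurate with $\epsilon\le\frac14(3k^2)^{-H}$ and $\delta\le(k+1)^{-H}C^{-H^2}$ needs $n\ge C^{\sqrt H/10}$.

To interpret this, fix a large $H$, take $\epsilon=1/C$ and $\delta=C^{-2H^2}$, and let $C$ grow. The corollary then applies to all $k\le C^{1/(3H)}$. Polynomial sample complexity is thus impossible even for degrees that depend arbitrarily on $H$ and polylogarithmically on the other parameters.

The exponent $\sqrt H$ in Theorem 1 cannot be improved (proof: Appendix B).

**Theorem 3 (Matching Upper Bound).** Let Assumptions 1–3 hold and let $\epsilon,\delta\in(0,1)$. Algorithm 1 is multi-affine, and it is $(\epsilon,\delta)$-accurate with
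$$n=O\big((3C)^{4\lceil\sqrt H\rceil}H^2L^4\epsilon^{-4}\log(3H/\delta)\big).$$

For the parameters of Theorem 1 this is $C^{O(\sqrt H)}$. In linear MDPs the difficulty disappears (proof: Appendix B).

**Theorem 4 (Linear MDPs).** Let the MDP be linear, let Assumptions 2 and 3 hold, and let $\epsilon,\delta\in(0,1)$. Algorithm 2 is multi-affine, and it is $(\epsilon,\delta)$-accurate with $n=\tilde O(CH^7d^2/\epsilon^3)$.

The $\tilde O$ suppresses powers of $\log(dLHC/(\epsilon\delta))$. Theorem 4 is a variant of known guarantees for FQE [Duan et al., 2020]. We include it so that the separation needs no conditioning assumption on the features, and we have not optimized it.

Theorem 1 has two limits. It does not cover heavy-tailed estimators that are accurate only with constant probability. It also leaves open whether $d$ can be taken polynomial in $H$.

## 4 Hard Instances, Learners and Background

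Section 4.1 connects skipping to multi-affine estimators. Sections 4.2 and 4.3 construct the hard family and explain why it is hard. Section 4.4 gives the two learners.

### 4.1 Skipping and Multi-Affine Estimators

Given a skipping function $\omega:\mathcal S\to[0,1]$, skippy FQE fits $\hat q_h$, for $h=H,\dots,1$, by regressing the target
$$g_h=R_h+(1-\omega(S_{h+1}))\,\hat q_{h+1}(S_{h+1},\pi)+\omega(S_{h+1})\,g_{h+1},\qquad g_H=R_H,$$
on $\phi(S_h,A_h)$. Suppose that the fits use ordinary or ridge least squares, and that $\omega$ is computed from the data in any way that ignores $\pi$. By backward induction, $\hat q_h$ is multi-affine in the action probabilities of stages $h+1,\dots,H$. Hence $\hat q_1(s_1,\pi)$ is multi-affine.

Importance sampling and tree backup [Precup et al., 2000] are multi-affine for the same reason. So are doubly robust estimation with such a $\hat q$ [Jiang and Li, 2016], the value of $\pi$ in any pseudo-MDP learned without reference to $\pi$, and data-dependent linear combinations of all these. Clipping intermediate fits, constraining their norm, and self-normalizing the weights generally leave the class.

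The correct skipping function is determined by
$$\operatorname{range}(s)=\sup_{\pi}\max_{a,a'}\,\big(q^\pi(s,a)-q^\pi(s,a')\big).$$
It skips states of range zero and keeps states whose range exceeds a small threshold. A birthday argument, as in distribution testing [Batu et al., 2000], shows that it cannot be learned (proof: Appendix C).

**Proposition 5.** For every $N$ there is a family of linear MDPs with $H=d=2$, $C=4$ and $2N+1$ states, in which $\operatorname{range}(s_1)\in\{0,1\}$. Any guess of $\operatorname{range}(s_1)$ from $n\le\sqrt{N/2}$ trajectories is wrong with probability at least $3/8$ in some member.

This does not answer our question, because these MDPs are linear and need no skipping. We need instances in which every policy-independent choice fails.

### 4.2 The Hard Family

Let $Q$ be the largest power of two with $4Q^4\le C$, and set
$$r=\lfloor\sqrt{H-2}\rfloor,\qquad D=\lceil\log_2(2r)\rceil,\qquad K=2^D .$$
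Since $C<64Q^4$, the conditions $H\ge64$ and $C\ge H^{17}$ give
$$Q\ge H^4,\qquad Q\ge C^{1/5},\qquad r-1\ge\sqrt H/2,\qquad 2r\le K<4\sqrt H\le H/2. \tag{1}$$

Let $\mathbb F$ be the field with $Q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For arrays over $\mathbb F$ of the same shape, let $\chi_w(y)=\chi(\sum_iw_iy_i)$. If $w$ is uniform, then $\mathbb E[\chi_w(y)\chi_w(y')]=\mathbb I\{y=y'\}$.

A *word* is a tensor in $\mathcal Y=(\mathbb F^2)^{\otimes D}$, so $|\mathcal Y|=Q^K$. A *message* is a matrix in $\mathcal C=\mathbb F^{2\times2}$. All instances share the following components.

- For $h\ge2$, a state is a pair $(y,x)\in\mathcal Y\times\{\pm1\}$. The start state has word $0$.
- An action is a pair $(m,c)\in\{\pm1\}\times\mathcal C$, and $\pi^b$ is uniform.
- The reward is $\mathbb I\{m=1\}$ at stage $H$, and zero earlier.
- With $\mathbf 1_a$ the indicator vector of action $a$, a state with word $y$ has features
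$$\phi(s,a)=Q^{-D}\,\mathbf 1_a\otimes\big(\chi_{t_1\otimes\dots\otimes t_D}(y)\big)_{t_1,\dots,t_D\in\mathbb F^2}.$$

Thus $\|\phi\|=1$ and $d=2Q^{4+2D}\le2Q^{8+\log_2H}\le C^{\log_2H}$. We set $L=2\sqrt d\le d$.

As in Foster et al. [2022] and Jia et al. [2024], a random labeling of a large state space hides a latent variable. A *pad* $u$ consists of functions $u_h:\mathcal Y\to\{\pm1\}$ for $h\in[2:H]$. The *type* of $(y,x)\in\mathcal S_h$ is $z=x\,u_h(y)$. Every transition draws a uniform word $y'$, determines a type $z'$, and moves to the state with that word and type.

A *link* is a triple of maps
$$\alpha:\mathcal Y\to\{\pm1\},\qquad\beta:\mathcal Y\times\mathcal C\to\{\pm1\},\qquad\gamma:\mathcal Y\to\mathcal C.$$
An *open world* $W$ consists of links $(\alpha_h,\beta_h,\gamma_h)$ for $h\in[2:H-1]$ and signs $\sigma_h,\tau_h$ for $h\in[2:H]$. The type at stage $2$ is $\tau_2$. Taking action $(m,c)$ in a state with word $y$ at stage $h\ge2$ leads to the type
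$$z'=\tau_{h+1}\,m\,\beta_h(y,c). \tag{2}$$
A *closed world* also specifies a word $\xi$. It differs only in the last transition, which ignores the state and action and uses $z'=\tau_H\chi_\xi(y')$.

A world and a pad define an MDP $M_{W,u}$ and a deterministic evaluation policy $\pi_{W,u}$. The policy plays $(1,0)$ at $s_1$. In a state of stage $h\ge2$ with word $y$ and type $z$, it plays
$$(m,c)=\big(\sigma_h\,z\,\alpha_h(y),\ \gamma_h(y)\big),\qquad\text{where }\alpha_H\equiv1,\ \gamma_H\equiv0. \tag{3}$$
Informally, the policy encodes the current type with $(\alpha_h,\gamma_h)$, and the environment decodes it with $\beta_h$. We write $\bar\sigma=\prod_{h=2}^H\sigma_h\tau_h$.

### 4.3 Three Kinds of Links

We use three distributions over links. Each starts by drawing $c_0,\kappa\in\mathcal C$ independently and uniformly. The first two then draw a word $w$ and set
$$\gamma(y)=c_0,\qquad\alpha(y)=\chi_w(y)\chi_\kappa(c_0),\qquad\beta(y,c)=\chi_w(y)\chi_\kappa(c).$$
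For a **linear link**, $w=t_1\otimes\dots\otimes t_D$ with independent uniform $t_i\in\mathbb F^2$. For an **equality link**, $w$ is uniform on $\mathcal Y$.

For the third, given $t_1,\dots,t_{i-1}\in\mathbb F^2$, contract the first $i-1$ modes of $y$ with these vectors. Arrange the result as a $2\times2^{D-i}$ matrix $M_i(y)$ whose rows are indexed by mode $i$. Let $p_k$ be the probability that a uniform element of $\mathcal C$ has rank $k$, and define
$$f_0=0,\qquad f_1=\frac1{2(1-Q^{-2})},\qquad f_2=\frac{1/(2Q)-p_1f_1}{p_2}.$$
These numbers lie in $[-1,1]$, because $p_2=(1-Q^{-1})(1-Q^{-2})\ge3/4$.

A **residual link** draws $i\in[D-1]$ uniformly. It then draws, independently, uniform $t_1,\dots,t_{i-1}$, a uniform $U\in\mathbb F^{2^{D-i}\times2}$, and signs $B_0,B_1,B_2$ with means $f_0,f_1,f_2$. It sets
$$\gamma(y)=c_0+M_i(y)U,\qquad\alpha(y)=\chi_\kappa(\gamma(y)),\qquad\beta(y,c)=\chi_\kappa(c)\,B_{\operatorname{rank}(c-\gamma(y))}.$$

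Call a world *valid* if it is open with only linear links, or closed with only equality and residual links. The hard family consists of all $M_{W,u}$ with $W$ valid (proof of the next lemma: Appendix C).

**Lemma 6.** For valid $W$, the MDP $M_{W,u}$ satisfies Assumptions 1 and 3. If $W$ is also open, then $M_{W,u}$ is a linear MDP, and $\pi_{W,u}$ has value $(1+\bar\sigma)/2$.

Define the *kernel* of a distribution over links by
$$\mathcal K(y,c;y',c')=\mathbb E\big[\mathbb I\{\gamma(y)=c\}\,\alpha(y)\,\beta(y',c')\big].$$
It describes what happens when the type is encoded at one state and decoded at another. The construction is designed to produce the following identity (proof: Appendix C).

**Lemma 7.** $\mathcal K_{\rm lin}=\mathcal K_{\rm eq}+\eta\,\mathcal K_{\rm res}$, where $\eta=2(D-1)/Q$.

The proof expands the bias of a tensor [Gowers and Wolf, 2011] one mode at a time, as in the analysis of tree hashing [Wegman and Carter, 1981]. What matters here is that the small remainder, divided by $\eta$, is itself the kernel of a link with only $Q^4$ messages.

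The lower bound can now be explained informally. A multi-affine estimate is a weighted sum over paths through the logged states, and a path may hop between trajectories. Staying on one trajectory for $r$ stages requires $r$ logged messages to agree with the policy, which has probability $Q^{-4r}$. An accurate estimator must therefore hop at least $r$ times.

The equality kernel vanishes across a hop. By Lemma 7, replacing a linear link with a residual link multiplies the contribution of that hop by $1/\eta$. So an estimator that recovers $\bar\sigma$ in the linear worlds amplifies signals by about $\eta^{-r}$ when the links are residual. In a closed world, the signal being amplified is sampling noise of size $n^{-1/2}$ from the last stage. Skipping would remove this noise, but the data alone do not reveal whether the world is open or closed.

### 4.4 Two Multi-Affine Learners

Both learners use standard components. The first uses importance sampling [Precup et al., 2000] within blocks of about $\sqrt H$ stages, and regression between blocks.

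Let $b=\lceil\sqrt H\rceil$ and $N=\lceil H/b\rceil\le b$. Put $h_i=1+(i-1)b$ for $i\in[N]$, and $h_{N+1}=H+1$. Let $\rho_{t:t'}=\prod_{h=t}^{t'}\pi(A_h|S_h)/\pi^b(A_h|S_h)$, with empty products equal to one. For a trajectory, define
$$\phi_i=\phi(S_{h_i},A_{h_i}),\qquad g_i=\sum_{t=h_i}^{h_{i+1}-1}\rho_{h_i+1:t}R_t,\qquad\psi_i=\rho_{h_i+1:h_{i+1}}\phi_{i+1},$$
with $\psi_N=0$. We write $\hat{\mathbb E}$ for the average over the data.

> **Algorithm 1 (Block FQE).**
> 1. Set $\lambda=\epsilon^2/(4L^2(9C)^N)$ and $\hat\theta_{N+1}=0$.
> 2. For $i=N,\dots,1$, set $\hat\theta_i=(\hat{\mathbb E}[\phi_i\phi_i^\top]+\lambda I)^{-1}\,\hat{\mathbb E}[\phi_i(g_i+\psi_i^\top\hat\theta_{i+1})]$.
> 3. Return $\hat v(\pi)=\phi(s_1,\pi)^\top\hat\theta_1$.

The second learner is FQE with poorly covered features set to zero. It splits the data into $H$ groups of $n_0$ trajectories. Sums at stage $h$ run over group $h$, and $\phi_h^j=\phi(S_h^j,A_h^j)$.

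> **Algorithm 2 (Trimmed FQE).**
> 1. Set $\zeta=1+\sqrt{d\log(1+n_0L^2)+2\log(2H/\delta)}$, $\ \vartheta=\epsilon/(8H^2\zeta)$ and $\hat q_{H+1}=0$.
> 2. For $h=H,\dots,1$, set $X_h=L^{-2}I+\sum_j\phi_h^j(\phi_h^j)^\top$ and
> $$\hat q_h=\mathbb I\{\|\phi\|_{X_h^{-1}}\le\vartheta\}\ \phi^\top X_h^{-1}\sum_j\phi_h^j\big(R_h^j+\hat q_{h+1}(S_{h+1}^j,\pi)\big).$$
> 3. Return $\hat v(\pi)=\hat q_1(s_1,\pi)$.

In both learners, the inverted matrices and the indicators do not involve $\pi$, and each stage's action probabilities enter each product at most once. Both are therefore multi-affine.

## Appendix A. Analysis of the Hard Family

Fix a multi-affine estimator, and suppose that $n+1\le Q^{r-1}$. We first show that the data carry no information about the world.

For any world $W$, valid or not, draw a uniform pad $u$ and then draw the data from $M_{W,u}$. Write $(y_h^j,x_h^j)$, $(m_h^j,c_h^j)$ and $z_h^j$ for the state, action and type of trajectory $j$ at stage $h$. Let $\mathcal G$ be the event that $y_h^1,\dots,y_h^n$ are distinct for every $h\ge2$. The *view* $\mathcal V$ consists of the data, the seed, and the values of each $u_h$ on the words not logged at stage $h$.

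**Lemma 8.** We have $\mathbb P(\mathcal G)\ge1/2$, and the law of $\mathcal V$ given $\mathcal G$ does not depend on $W$. On $\mathcal G$, the pair $(W,\mathcal V)$ determines $u$ through
$$u_h(y_h^j)=x_h^jz_h^j. \tag{4}$$

*Proof.* In every world, the logged words and actions are independent, uniform, and independent of $u$. By (1), $\mathcal G$ fails with probability at most $Hn^2Q^{-K}\le HQ^{-2}\le1/2$.

The rewards are functions of the actions. The types $z_h^j$ are functions of $W$ and the logged words and actions. Condition on words and actions for which $\mathcal G$ holds. The values $u_h(y_h^j)$ are then independent uniform signs, independent of the rest of the pad. The same holds for $x_h^j=z_h^ju_h(y_h^j)$, whatever $W$ is. Rearranging this identity gives (4). ∎

For the next three lemmas, fix a view in $\mathcal G$. This fixes the polynomial $\hat v$. For every world $W$, let $u$ be given by the view and (4), and put
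$$F(W)=\hat v(\pi_{W,u}).$$
Expectations over worlds always use independent links and independent uniform signs.

**Lemma 9 (Path formula).** There are numbers $\tilde a(j,c)$, depending only on the view, with the following property. If $W$ is open and its link at stage $h$ has kernel $\mathcal K_h$, then
$$\mathbb E[\bar\sigma F(W)]=\sum_{j_2,\dots,j_H\in[n]}\ \sum_{c_2,\dots,c_{H-1}\in\mathcal C}\tilde a(j,c)\prod_{h=2}^{H-1}\mathcal K_h\big(y_h^{j_h},c_h;\,y_h^{j_{h+1}},c_h^{j_{h+1}}\big).$$

*Proof.* Multiply each monomial of $\hat v$ by a factor $\sum_a\pi(a|s)=1$ for every stage that it omits. This writes $\hat v$ as a linear combination of products $\prod_{h=1}^H\pi(a_h|s_h)$. Consider one product, with $s_h=(y_h,x_h)$ and $a_h=(m_h,c_h)$ for $h\ge2$. Its first factor does not depend on $W$. By (3), the other factors are
$$\pi_{W,u}(a_h|s_h)=\tfrac12\,\mathbb I\{\gamma_h(y_h)=c_h\}\big(1+m_h\sigma_h\alpha_h(y_h)\,x_hu_h(y_h)\big).$$

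Fix the links. If $y_h$ is not logged at stage $h$, then $u_h(y_h)$ is part of the view. If $y_h=y_h^j$, then (2) and (4) give
$$u_h(y_h)=x_h^j\,\tau_h\,m_{h-1}^j\,\beta_{h-1}(y_{h-1}^j,c_{h-1}^j),$$
where the last two factors are absent for $h=2$. In either case, the stage-$h$ factor involves no signs of $W$ other than $\sigma_h$ and $\tau_h$. The expectation over the signs therefore factorizes across stages.

The stage-$h$ expectation $\mathbb E[\sigma_h\tau_h\pi_{W,u}(a_h|s_h)]$ is zero if $y_h$ is not logged. If $y_h=y_h^{j_h}$, it equals
$$\pm\tfrac12\,\mathbb I\{\gamma_h(y_h^{j_h})=c_h\}\,\alpha_h(y_h^{j_h})\,\beta_{h-1}(y_{h-1}^{j_h},c_{h-1}^{j_h}),$$
with $\beta_1\equiv1$ and a sign that does not depend on the links. Multiply over $h$, group the three factors belonging to each link, and average over the independent links. ∎

The next lemma controls the estimate in open worlds, which need not be realizable, by the estimate in closed worlds.

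**Lemma 10 (Closing a world).** Let $W$ be open. Let $W^\circ$ be the closed world obtained from it by redrawing $\tau_H$ and drawing $\xi$, independently and uniformly. Then $F(W)^2\le(n+1)\,\mathbb E[F(W^\circ)^2]$.

*Proof.* The policies for $W$ and $W^\circ$ agree before stage $H$, and also at the stage-$H$ states with unlogged words. At the two states with word $y_H^j$, the action depends on which of these worlds is used only through the sign $z_H^j$. Since $\hat v$ is affine in the last stage, all these worlds satisfy
$$F=a_0+\sum_{j=1}^na_jz_H^j$$
with the same coefficients. In $W^\circ$, the signs $z_H^j=\tau_H\chi_\xi(y_H^j)$ have mean zero. They are pairwise uncorrelated because the words are distinct. Hence $\mathbb E[F(W^\circ)^2]=\sum_{j=0}^na_j^2$, and Cauchy–Schwarz gives the claim. ∎

For $J\subseteq[2:H-1]$, let $W_J$ be a random open world with residual links on $J$ and equality links elsewhere. Define
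$$\Phi_J=\mathbb E[\bar\sigma F(W_J)],\qquad N_J=\big(\mathbb E[F(W_J^\circ)^2]\big)^{1/2}.$$
The world $W_J^\circ$ is always valid.

**Lemma 11.** For every $J$, we have $|\Phi_J|\le\sqrt{n+1}\,N_J$. If $|J|<r$, then also $|\Phi_J|\le(n+1)Q^{-2r}N_J$.

*Proof.* Lemma 10 gives $\mathbb E[F(W_J)^2]\le(n+1)N_J^2$, which implies the first bound.

Since $r^2\le H-2$, the set $[2:H-1]$ contains $r$ disjoint intervals of length $r$. If $|J|<r$, one of them, $I$, carries only equality links. Condition on the constants $(c_{0,h})_{h\in I}$ of these links. The links remain independent, and the kernel at $h\in I$ becomes
$$\mathbb I\{c=c'=c_{0,h}\}\,\mathbb I\{y=y'\}.$$
The logged words are distinct, so a nonzero term in Lemma 9 has $j_h=j_{h+1}$ and $c_h^{j_{h+1}}=c_{0,h}$ for every $h\in I$. The conditional expectation of $\bar\sigma F(W_J)$ therefore vanishes outside the event
$$\mathcal E=\{\text{some }j\in[n]\text{ has }c_h^j=c_{0,h}\text{ for all }h\in I\}.$$
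This event has probability at most $nQ^{-4r}$. By Cauchy–Schwarz,
$$|\Phi_J|=\big|\mathbb E[\mathbb I_{\mathcal E}\,\bar\sigma F(W_J)]\big|\le\sqrt{nQ^{-4r}}\,\sqrt{n+1}\,N_J.\qquad∎$$

**Proof of Theorem 1.** Let $W_{\rm lin}$ be a random open world with linear links. Substitute Lemma 7 into Lemma 9 and expand the product. Together with Lemma 11, this gives
$$\mathbb E[\bar\sigma F(W_{\rm lin})]=\sum_J\eta^{|J|}\Phi_J\le\sum_Jw_JN_J,\qquad w_J=\begin{cases}\eta^{|J|}(n+1)Q^{-2r},&|J|<r,\\ \eta^{|J|}\sqrt{n+1},&|J|\ge r.\end{cases}$$

Since $2D\le K$, (1) implies $H\eta\le H^2/Q\le Q^{-1/2}\le1/2$. Hence $\sum_J\eta^{|J|}\le\sum_{i\ge0}(H\eta)^i\le2$ and $\sum_{|J|\ge r}\eta^{|J|}\le2Q^{-r/2}$. Using $n+1\le Q^{r-1}$,
$$\sum_Jw_J\le2Q^{-r-1}+2Q^{-1/2}\le4/H^2<1/1000.$$

For a valid world $W$, let $\operatorname{err}(W)$ be the absolute difference between $F(W)$ and the value of $\pi_{W,u}$ in $M_{W,u}$. Lemma 6 and $\mathbb E[\bar\sigma(1+\bar\sigma)/2]=1/2$ show that every view in $\mathcal G$ satisfies
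$$\tfrac12-\mathbb E[\operatorname{err}(W_{\rm lin})]\le\sum_Jw_JN_J. \tag{5}$$
All true values lie in $[0,1]$, so $N_J\le1+(\mathbb E[\operatorname{err}(W_J^\circ)^2])^{1/2}$.

*Mean squared error.* Suppose it is at most $1/32$. This holds for every pad, and hence on average over pads. By Lemma 8, each valid $W$ then has $\mathbb E_{\mathcal V}[\operatorname{err}(W)^2\mid\mathcal G]\le1/16$, under one common law of the view. Average (5) over that law. By Jensen's inequality, the left side is at least $1/4$ and the right side is at most $(5/4)/1000$. This is a contradiction.

*High confidence.* Counting their random choices, the three link distributions produce at most $8DQ^{2K+8}\le Q^{2K+9}$ links in total. By (1), the number of valid worlds is at most
$$4^H(Q^K+1)\,Q^{(2K+9)(H-2)}\le Q^{(2K+10)H}\le Q^{2H^2}.$$
Suppose the estimator is $(1/4,\delta)$-accurate with $\delta=C^{-H^2}\le Q^{-4H^2}$. Under the common law of the view given $\mathcal G$, each valid world has error above $1/4$ with probability at most $2\delta$. By a union bound, some view in $\mathcal G$ has error at most $1/4$ in every valid world. For this view, (5) gives the same contradiction.

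In both cases we conclude that $n\ge Q^{r-1}$, which is at least $C^{\sqrt H/10}$ by (1). ∎

**Proof of Corollary 2.** We turn a degree-$k$ estimator $\hat v$ into a multi-affine one. For $t\in[0,1]^H$, let $\pi^t$ equal $\pi^b+t_h(\pi-\pi^b)$ at stage $h$. Expanding around $\pi^b$,
$$\hat v(\pi^t)=\sum_{i\in[0:k]^H}t_1^{i_1}\cdots t_H^{i_H}\,\hat v_i(\pi-\pi^b),$$
where $\hat v_i$ is homogeneous of degree $i_h$ in the variables of stage $h$.

Apply the functional $p\mapsto p(0)+p'(0)$ in each $t_h$, and call the result $\tilde v(\pi)$. This keeps exactly the terms with $i\in\{0,1\}^H$, so $\tilde v$ is multi-affine. The true value is already multi-affine, so the same operation applied to $v^{\pi^t}(s_1)$ returns $v^\pi(s_1)$.

By Lemma 12, $\tilde v(\pi)-v^\pi(s_1)$ is a linear combination of the errors of $\hat v$ at $(k+1)^H$ policies that do not depend on the data. The absolute values of the coefficients sum to at most $(3k^2)^H$. A union bound shows that $\tilde v$ is $(1/4,C^{-H^2})$-accurate, and Theorem 1 applies. ∎

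## Appendix B. Analysis of the Learners

**Proof of Theorem 3.** Apply Assumption 3 to a policy that follows $\pi^b$ and then takes a fixed action. This shows that $\pi^b(a|s)\ge1/C$ for every action at every state that $\pi^b$ reaches. So importance sampling is unbiased, and each ratio is at most $C$.

Fix $\pi$. Let $\theta_i=\theta_{h_i}(\pi)$ and $\theta_{N+1}=0$, and put $\Delta_i=g_i+\psi_i^\top\theta_{i+1}-\phi_i^\top\theta_i$. The Bellman equations give $\mathbb E[\phi_i\Delta_i]=0$, and $|\Delta_i|\le HC^b$. Take
$$n\ge4H^2C^{2b}\lambda^{-2}\big(1+\sqrt{2\log(3N/\delta)}\big)^2,$$
which has the stated order. By Lemma 13, with probability at least $1-\delta$, the empirical means of $\phi_i\phi_i^\top$, $\phi_i\psi_i^\top$ and $\phi_i\Delta_i$ are within $\lambda/2$ of their expectations for all $i$. Matrices are measured in Frobenius norm. We work on this event.

Let $\|x\|_i^2=\mathbb E[(\phi_i^\top x)^2]+\lambda\|x\|^2$. For $i<N$, the weight $\rho=\rho_{h_i+1:h_{i+1}}$ has conditional mean one given $(S_{h_i},A_{h_i})$. Reweighting by $\rho$ gives the law of a policy that follows $\pi^b$ through stage $h_i$ and then follows $\pi$. By Cauchy–Schwarz and Assumption 3,
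$$\big|x^\top\mathbb E[\phi_i\psi_i^\top]x'\big|\le\sqrt{\mathbb E[\rho(\phi_i^\top x)^2]}\sqrt{\mathbb E[\rho(\phi_{i+1}^\top x')^2]}\le\sqrt C\,\|x\|_i\|x'\|_{i+1}.$$

The errors $e_i=\hat\theta_i-\theta_i$ satisfy $e_{N+1}=0$ and
$$(\hat{\mathbb E}[\phi_i\phi_i^\top]+\lambda I)e_i=\hat{\mathbb E}[\phi_i\psi_i^\top]e_{i+1}+\hat{\mathbb E}[\phi_i\Delta_i]-\lambda\theta_i.$$
Take the inner product with $e_i$ and use $\|x\|\le\|x\|_i/\sqrt\lambda$:
$$\tfrac12\|e_i\|_i^2\le\big(\sqrt C+\tfrac12\big)\|e_i\|_i\|e_{i+1}\|_{i+1}+\big(\tfrac12+L\big)\sqrt\lambda\,\|e_i\|_i.$$
Hence $\|e_i\|_i\le3\sqrt C\|e_{i+1}\|_{i+1}+3L\sqrt\lambda$. Summing the geometric series and applying Assumption 3 at stage $1$,
$$|\hat v(\pi)-v^\pi(s_1)|\le\sqrt C\,\|e_1\|_1\le\tfrac32L\sqrt\lambda\,(3\sqrt C)^N\le\epsilon.\qquad∎$$

**Proof of Theorem 4.** Fix $\pi$. Let
$$\bar q_h(s,a)=\mathbb E[R_h+\hat q_{h+1}(S_{h+1},\pi)\mid S_h=s,A_h=a],\qquad V_h=1+\|\hat q_{h+1}\|_\infty,$$
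where $\hat q_{h+1}$ is held fixed in the expectation. Condition on the groups used after stage $h$. Linearity of the MDP gives $\bar q_h=\langle\phi,\theta\rangle$ with $\|\theta\|\le LV_h$. The regression targets lie in $[-V_h,V_h]$.

By Lemmas 14 and 15 and a union bound, the following hold for all $h$ with probability at least $1-\delta$:

1. On untrimmed pairs, $|\hat q_h-\bar q_h|\le\vartheta\zeta V_h$.
2. The trimmed pairs have $\nu_h^{\pi^b}$-probability at most $4\zeta^2/(n_0\vartheta^2)$.

The second claim uses Markov's inequality and $\vartheta\le1$.

Since $|\bar q_h|\le V_h$ and $\vartheta\zeta\le1/(8H)$, the first claim gives $\|\hat q_h\|_\infty\le(1+\frac1{8H})(1+\|\hat q_{h+1}\|_\infty)$. It follows that $V_h\le2H$. On trimmed pairs, $|\hat q_h-\bar q_h|=|\bar q_h|\le2H$. Telescoping along a trajectory of $\pi$ and using Assumption 3,
$$|\hat v(\pi)-v^\pi(s_1)|=\Big|\sum_{h=1}^H\mathbb E_{\nu_h^\pi}[\hat q_h-\bar q_h]\Big|\le2H^2\Big(\vartheta\zeta+\frac{4C\zeta^2}{n_0\vartheta^2}\Big)=\frac\epsilon4+\frac{512\,CH^6\zeta^4}{n_0\epsilon^2}.$$
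This is at most $\epsilon$ for some $n_0=\tilde O(CH^6d^2/\epsilon^3)$, and $n=Hn_0$. ∎

## Appendix C. Missing Proofs from Section 4

**Proof of Proposition 5.** Let $\mathcal A=\{\pm1\}$, $\phi(s,a)=\mathbf 1_a$ and $\mathcal S_2=[N]\times\{\pm1\}$, with $\pi^b$ uniform. The only reward is $\mathbb I\{a=1\}$ at stage $2$. For $u:[N]\to\{\pm1\}$, the state $(y,x)$ has type $xu(y)$. From $s_1$, the next state has a uniform $y$. In the first kind of MDP its type is the action taken, and in the second kind its type is an independent uniform sign. Both kinds are linear MDPs with $L=\sqrt2$, and both satisfy Assumption 3 with $C=4$.

In the first kind, the policy that plays the type at stage $2$ shows that $\operatorname{range}(s_1)=1$. In the second kind, $\operatorname{range}(s_1)=0$. Draw $u$ uniformly. The logged values of $y$ are distinct with probability at least $1-n^2/(2N)\ge3/4$. On that event the data have the same law in both kinds, by the argument of Lemma 8. The two error probabilities therefore sum to at least $3/4$, on average over $u$. ∎

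**Proof of Lemma 6.** At stages $1$ and $2$, and at stage $H$ of a closed world, all policies induce the same state distribution. At every other stage, (2) shows that $\pi^b$ gives each state probability $1/(2|\mathcal Y|)$, since $m$ is uniform. No policy gives a state probability above $1/|\mathcal Y|$. So Assumption 3 holds with coefficient $2|\mathcal A|=4Q^4\le C$.

For realizability, let $g:\mathcal A\to[-1,1]$. Each function $g(a)\chi_{t_1\otimes\dots\otimes t_D}(y)$ is linear in $\phi$, with a parameter of norm at most $Q^D\sqrt{|\mathcal A|}=\sqrt d$. Taking $t_1=0$ covers constants and the reward.

In a closed world, the law of $S_H$ does not depend on the preceding state or action. So each $q^\pi$ is a constant in $[0,1]$ before stage $H$, and equals the reward at stage $H$. Assumption 1 follows.

In an open world with linear links, (2) shows that for $|f|\le1$ and $h\in[2:H-1]$,
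$$\mathbb E[f(S_{h+1})\mid s,a]=a_0+a_1\,m\,\chi_\kappa(c)\chi_w(y)$$
for some $a_0,a_1\in[-1,1]$, where $w=t_1\otimes\dots\otimes t_D$. At $h=1$ this expectation is constant. The MDP is thus linear with $L=2\sqrt d$, and taking $f=v^\pi$ gives Assumption 1.

Finally, a linear link has $\alpha(y)\beta(y,\gamma(y))=1$. Under $\pi_{W,u}$, the types therefore satisfy $z_{h+1}=\tau_{h+1}\sigma_hz_h$, and the last action has $m=\bar\sigma$. ∎

**Proof of Lemma 7.** Let $\Delta=y-y'$. In all three kernels, averaging over $\kappa$ produces the factor $\mathbb I\{c=c'\}$, and averaging over $c_0$ produces the factor $Q^{-4}$. For the residual link, $\gamma(y)=c=c'$ implies $c'-\gamma(y')=M_i(\Delta)U$, which does not involve $c_0$. After these common factors are removed, it remains to prove that
$$\mathbb E\big[\chi_{t_1\otimes\dots\otimes t_D}(\Delta)\big]=\mathbb I\{\Delta=0\}+\eta\,\mathbb E\big[f_{\operatorname{rank}(M_i(\Delta)U)}\big]. \tag{6}$$

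Write $M_i=M_i(\Delta)$. Then $M_1$ is a rearrangement of $\Delta$, and $M_{i+1}$ is a rearrangement of $t_i^\top M_i$. The left side of (6) is $\mathbb E[\chi(t_D^\top M_D)]=\mathbb P(M_D=0)$. The events $\{M_i=0\}$ increase with $i$, and $\mathbb P(M_{i+1}=0\mid M_i)=Q^{-\operatorname{rank}M_i}$. Hence
$$\mathbb P(M_D=0)=\mathbb I\{\Delta=0\}+\sum_{i=1}^{D-1}\mathbb E\big[\mathbb I\{M_i\ne0\}\,Q^{-\operatorname{rank}M_i}\big]. \tag{7}$$

Now fix a matrix $M$ with two rows, and average $f_{\operatorname{rank}(MU)}$ over $U$.

- If $M=0$, the average is $f_0=0$.
- If $M$ has rank one, then $MU$ has rank one with probability $1-Q^{-2}$ and is zero otherwise. The average is $1/2$.
- If $M$ has rank two, then $MU$ is uniform on $\mathcal C$. The average is $p_1f_1+p_2f_2=1/(2Q)$.

In each case the average equals $\frac Q2\,\mathbb I\{M\neq0\}\,Q^{-\operatorname{rank}M}$. Since $i$ is uniform on $[D-1]$, the sum in (7) equals $\frac{2(D-1)}Q\,\mathbb E[f_{\operatorname{rank}(M_iU)}]$. This proves (6). ∎

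## Appendix D. Useful Results

**Lemma 12 (Markov's inequality at an endpoint).** There are $t_0,\dots,t_k\in[0,1]$ and $\lambda_0,\dots,\lambda_k$ with $\sum_i|\lambda_i|\le1+2k^2$ such that $p(0)+p'(0)=\sum_i\lambda_ip(t_i)$ for every polynomial $p$ of degree at most $k$.

*Proof.* Let $T_k$ be the Chebyshev polynomial, and let $0=t_0<\dots<t_k=1$ satisfy $T_k(1-2t_i)=(-1)^i$. With $\ell_i$ the Lagrange basis for these points, $p'(0)=\sum_i\ell_i'(0)p(t_i)$. Differentiating the product formula for $\ell_i$ shows that $\ell_i'(0)$ has sign $(-1)^{i+1}$. Taking $p(t)=T_k(1-2t)$ gives $\sum_i|\ell_i'(0)|=2T_k'(1)=2k^2$. Finally, $p(0)=p(t_0)$. ∎

**Lemma 13 (Vector means).** The average of $n$ i.i.d. random vectors of norm at most $B$ is within $B(1+\sqrt{2\log(1/\delta)})/\sqrt n$ of its mean with probability at least $1-\delta$.

*Proof.* The expected distance is at most $B/\sqrt n$, and changing one vector changes the distance by at most $2B/n$. Apply McDiarmid's inequality. ∎

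In the last two lemmas, $\phi_1,\dots,\phi_n$ are i.i.d. vectors in the unit ball of $\mathbb R^d$, $\lambda>0$, and $X=\lambda I+\sum_j\phi_j\phi_j^\top$.

**Lemma 14 (Theorem 2 of Abbasi-Yadkori et al. [2011]).** Let $(\phi_j,Y_j)$ be i.i.d., with $|Y_j|\le B$ and $\mathbb E[Y_j\mid\phi_j]=\langle\phi_j,\theta\rangle$. With probability at least $1-\delta$,
$$\Big\|X^{-1}\sum_j\phi_jY_j-\theta\Big\|_X\le B\sqrt{d\log(1+n/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\|\theta\|.$$

**Lemma 15 (Appendix C.4 of Tkachuk et al. [2026]; the proof there holds for every $\lambda>0$).** With probability at least $1-\delta$, the expectation over an independent copy $\phi$ of $\phi_1$ satisfies
$$\mathbb E_\phi\big[\min\{1,\|\phi\|^2_{X^{-1}}\}\big]\le\frac4n\big(d\log(1+n/\lambda)+\log(1/\delta)\big).$$
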